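# Totally Asynchronous Equilibrium Computation for Distributed Energy Generation and Lossy Storage Under a Price Condition Independent of the Number of Users

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider the day-ahead generation and storage game of Atzeni, Ordóñez, Scutari, Palomar, and Fonollosa, with smooth, increasing, and convex unit prices $C_h$. Their proximal decomposition algorithm converges if $C_h'\ge N(\zeta^{(\min)}+\zeta^{(\max)})C_h''$, where $N$ is the number of active users and $\zeta^{(\min)}$, $\zeta^{(\max)}$ bound the energy that one user can sell and buy in a time-slot. We give a single-loop, totally asynchronous algorithm that converges for every $N$ if $C_h'\ge\zeta^{(\min)}C_h''$ on the range of feasible loads. The result holds for users who treat the time-slots as substitutes, which we prove for the generators and leaky batteries of the original model. The game need not be monotone and may have several equilibrium loads. The algorithm reaches the one that is smallest in every time-slot, at a linear rate for almost every admissible uniform shift of the passive load. Under the original price condition, it also computes the equilibrium loads for arbitrary compact convex strategy sets. Finally, we show that the constant in our condition is optimal for the existence of a least equilibrium load, and that proximal decomposition can fail to converge under this condition.**

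***Index Terms*—Asynchronous algorithm, demand-side management, game theory, gross substitutes, lossy storage, smart grid.**

## I. Introduction

When the price of energy depends on the aggregate load, the owners of generators and batteries affect each other's bills, and their day-ahead scheduling becomes a game. Atzeni *et al.* [1] studied this game for general increasing convex prices $C_h$. Their main convergence result [1, Th. 2] states that an asynchronous proximal decomposition algorithm (PDA) reaches a Nash equilibrium (NE) provided that

$$C_h'(x)\ge N\big(\zeta^{(\min)}+\zeta^{(\max)}\big)C_h''(x)\tag{1}$$

over the range of aggregate loads. Here, $N$ is the number of active users, and $\zeta^{(\min)}$ and $\zeta^{(\max)}$ bound the energy that a single user can sell and buy in a time-slot. For nonlinear prices, (1) limits the number of participants. Moreover, the PDA has two nested loops, and the outer one must be synchronized.

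Two lines of work go beyond (1). The first one refines the condition under which the game is monotone. Jacquot *et al.* [2, Prop. 1] obtain strong monotonicity when $C_h''$ times the Euclidean norm of the users' loads stays below $2C_h'$, which in effect replaces $N$ by $\sqrt N$. For nonnegative loads with total $x$, Harks [3] shows that $xC''(x)\le\frac{2(N+1)}{N-1}C'(x)$ is the exact curvature bound for monotonicity over arbitrary convex strategy sets, and that it also governs uniqueness and the stability of Frank–Wolfe dynamics. Ghosh [4] finds the corresponding degree threshold for continuous best-response dynamics with polynomial prices. All these conditions restrict the curvature of the price in terms of the loads of the whole population.

The second line allows any increasing convex price and proves uniqueness from the structure of the strategy sets. It covers parallel links [5], fixed demands with per-slot bounds [2, Th. 1], and polymatroid bases [6], [7]; algorithms for these classes are given and surveyed in [7]. In these models, one unit removed from a time-slot reappears as one unit in another. Batteries with different leakage rates do not have this property, and we show that uniqueness fails for them. For competing stores, Cruise *et al.* [8] prove existence in general and uniqueness for linearized prices.

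In this paper, we use neither monotonicity of the game nor uniqueness. We replace (1) by

$$C_h'(x)\ge\zeta^{(\min)}C_h''(x),\tag{2}$$

which involves neither $N$ nor $\zeta^{(\max)}$ and is void if users do not sell energy. For users who treat the time-slots as substitutes, including all device models specified in [1], we prove under (2) that there is a least equilibrium load. We then give a single-loop, totally asynchronous algorithm that converges to it, with explicit rates. The same algorithm computes the equilibrium loads for arbitrary compact convex strategy sets under a condition implied by (1). A change of algorithm is unavoidable, since we construct games satisfying (2) in which the PDA does not converge.

Several of our tools are classical. Responses to a trial aggregate go back to Selten [9] and Novshek [10], and (2) is the counterpart of Novshek's condition for a single Cournot market. Such responses also appear in [11], for network Cournot games in which a firm's cost depends on its total output. Ascending processes under gross substitutes are used by Kelso and Crawford [12]. The description of substitutes through the value function is from [13], and substitutes in network flows are studied in [14]. We also rely on lattice arguments [15], [16] and on the standard treatment of asynchronous iterations [17]. Our contribution is to expose an order-preserving structure in the multi-slot game with losses, and to derive from it the convergence, rate, and sharpness results.

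Section II describes the model. Section III analyzes the equilibria and the algorithm. Section IV examines the limits of the convergence conditions, and Section V concludes. The proofs are in the appendices.

## II. Smart Grid Model

Inequalities between vectors are componentwise, and $\wedge$, $\vee$ denote the componentwise minimum and maximum. A map is *isotone* if it preserves this order. A function $V$ is *supermodular* if $V(\mu)+V(\tilde\mu)\le V(\mu\wedge\tilde\mu)+V(\mu\vee\tilde\mu)$ for all $\mu,\tilde\mu$.

### A. Demand-Side Model

There are $H$ time-slots and $N$ active users. User $n$ chooses $x_n$ in a nonempty compact convex set $\Omega_n$ and pays a continuous convex production cost $w_n(x_n)$. The user's load $l_n=e_n+\Delta_nx_n\in\mathbb R^H$ is affine in $x_n$ and satisfies

$$-\zeta^{(\min)}\le l_n(h)\le\zeta^{(\max)}\tag{3}$$

on $\Omega_n$, where $\zeta^{(\min)}\ge0$ and $\zeta^{(\max)}>0$. We write $\zeta\triangleq\zeta^{(\min)}+\zeta^{(\max)}$.

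The aggregate load is $L=L^{(\mathcal P)}+\sum_nl_n$, where $L^{(\mathcal P)}$ is the load of the passive users. As in [1], we assume that $L(h)\in[L^{(\min)},L^{(\max)}]$ for every feasible strategy profile.

### B. Energy Production and Storage Model

We call *standard* a user with the devices of [1, Sec. II]. The strategy consists of a production vector $g_n$, a storage vector $s_n$, or both. Besides the individual link limits on $l_n(h)$, the constraints are

$$\begin{aligned}
&l_n(h)+g_n(h)-s_n(h)=e_n(h), && 0\le g_n(h)\le g_n^{(\max)},\quad s_n(h)\le s_n^{(\max)},\\
&s_n(h)+\alpha_nq_n(h-1)-q_n(h)=0, && 0\le q_n(h)\le\bar q_n,\quad |q_n(H)-q_n(0)|\le\epsilon_n,\\
&\gamma_n-\textstyle\sum_hg_n(h)=0, && \gamma_n^{(\min)}\le\gamma_n\le\gamma_n^{(\max)}.
\end{aligned}\tag{4}$$

Here, $e_n$ is the consumption net of renewable production, $q_n(h)$ is the charge level, $q_n(0)\in[0,\bar q_n]$ is given, and $\alpha_n\in(0,1]$ is the leakage rate. The production cost is $w_n=\sum_hW_n(g_n(h))$, with $W_n$ continuous and convex. All parameters may differ among users.

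*Definition 1:* User $n$ has the *substitutes property* if the least expense under linear prices,

$$V_n(\mu)\triangleq\min_{x_n\in\Omega_n}\big\{\mu^{\mathrm T}l_n+w_n(x_n)\big\},\tag{5}$$

is supermodular on $\mathbb R^H$.

Informally, a higher price in one time-slot does not reduce the user's demand in another.

*Lemma 1:* Suppose that, after auxiliary variables are added, a user's constraints read $Az=b$ with each $z_j$ in a compact interval, and that the production cost is a sum of continuous convex functions of single variables. Suppose also that:

(a) each column of $A$ has at most one positive and at most one negative entry;

(b) the loads $l_n(h)$ are among the variables, and their columns have no negative entry.

Then the user has the substitutes property. In particular, every standard user has it.

*Proof:* See Appendix I-A.

The lemma also covers several batteries per user, deferrable appliances, and separate charging and discharging variables with their own efficiencies.

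### C. Energy Cost and Pricing Model

Throughout the paper, each $C_h$ is twice continuously differentiable on $[L^{(\min)},L^{(\max)}]$, with $C_h'>0$ and $C_h''\ge0$. The expense of user $n$ is

$$f_n(x)\triangleq\sum_{h=1}^HC_h\big(L(h)\big)l_n(h)+w_n(x_n).\tag{6}$$

Let $\kappa$ be the maximum of $C_h''/C_h'$ over all $h$ and over $[L^{(\min)},L^{(\max)}]$. Then (1) reads $N\kappa\zeta\le1$, and (2) reads $\kappa\zeta^{(\min)}\le1$. For comparison, the existence result [1, Th. 1] assumes $\kappa\zeta^{(\min)}\le2$.

The central unit fixes a box $\mathcal Y=\prod_h[a_h,b_h]\subseteq[L^{(\min)},L^{(\max)}]^H$ that contains all feasible aggregate loads. One valid choice is

$$a_h=\max\{L^{(\min)},L^{(\mathcal P)}(h)-N\zeta^{(\min)}\},\qquad b_h=\min\{L^{(\max)},L^{(\mathcal P)}(h)+N\zeta^{(\max)}\}.\tag{7}$$

We use the following constants, none of which requires knowledge of the users' devices:

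$$\begin{gathered}c_h\triangleq C_h'(a_h),\qquad R\triangleq\max_h\frac{C_h'(b_h)}{c_h},\qquad D\triangleq\sum_h(b_h-a_h),\\ \beta\triangleq1+\kappa\zeta^{(\max)},\qquad M\triangleq1+N\beta R.\end{gathered}\tag{8}$$

We also write $\langle v,d\rangle_c\triangleq\sum_hc_hv_hd_h$, with associated norm $\|\cdot\|_c$.

## III. Noncooperative Demand-Side Management

### A. Game Theoretical and Fixed-Point Formulation

A feasible profile $x$ is a NE if each $x_n$ minimizes $f_n(\cdot,x_{-n})$ over $\Omega_n$. We call its aggregate load an *equilibrium load*.

Given a signal $y\in\mathcal Y$, to be read as a trial aggregate load, define

$$\hat X_n(y)\triangleq\operatorname*{arg\,min}_{x_n\in\Omega_n}\Big\{\sum_{h=1}^H\Big(C_h(y_h)l_n(h)+\tfrac12C_h'(y_h)l_n(h)^2\Big)+w_n(x_n)\Big\}.\tag{9}$$

This set is nonempty, compact, and convex. Since the sum in (9) is strictly convex in $l_n$, all points of the set have the same load $\hat l_n(y)$, and hence the same production cost. Let $\hat x_n(y)$ be its point of least Euclidean norm.

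The load $\hat l_n$ in a time-slot tends to fall when the signal for that slot rises. We compensate for this effect by means of

$$\psi_h(y_h)\triangleq\frac{C_h(y_h)}{c_h},\qquad u_n(y)\triangleq\hat l_n(y)+\beta\psi(y),\qquad\Psi(y)\triangleq y+N\beta\psi(y).\tag{10}$$

Note that $1\le\psi_h'\le R$ and $0<\Psi_h'\le M$ on $[a_h,b_h]$. We extend $\Psi_h^{-1}$ to the real line by giving it the value $a_h$ below $\Psi_h(a_h)$ and the value $b_h$ above $\Psi_h(b_h)$. Define $T:\mathcal Y\to\mathcal Y$ by

$$T(y)\triangleq\Psi^{-1}\Big(L^{(\mathcal P)}+\sum_nu_n(y)\Big).\tag{11}$$

*Lemma 2:* Suppose that (2) holds. Then $T$ is continuous, and its fixed points are exactly the equilibrium loads. For each fixed point $y$, the set of Nash equilibria with aggregate load $y$ is $\prod_n\hat X_n(y)$.

*Proof:* See Appendix I-B.

Thus, an equilibrium load determines the load and the expense of every user.

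### B. Nash Equilibria Analysis

*Theorem 1:* Suppose that (2) holds and that every user has the substitutes property. Then the maps $u_n$ and $T$ are isotone, and the equilibrium loads form a nonempty complete lattice under the componentwise order. In particular, there is a least equilibrium load $\underline L$.

*Proof:* See Appendix I-C.

*Remark 1.1:* Among all equilibria, those with load $\underline L$ have the lowest peak and the lowest price in every time-slot. They also minimize the bill of every passive user with nonnegative consumption. The selection matters, because there can be several equilibrium loads (Theorem 4(b)).

### C. Asynchronous Load Signaling Algorithm

In the following scheme, the central unit updates the signal from whatever reports it holds, however old they are.

---

**Algorithm 1** Asynchronous Load Signaling Algorithm

`Data`: Set $i=0$ and $y^{(0)}=a$. Broadcast $\{C_h\}_{h=1}^H$ and $y^{(0)}$, and collect one report from every user.

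`(S.1)`: At any time, a user $n$ may take a received signal $y^{(j)}$, compute $\hat x_n(y^{(j)})$, and report $j$ and $\hat l_n(y^{(j)})$. For each user, the central unit keeps the report with the largest index, denoted by $t_n(i)$.

`(S.2)`: The central unit computes and broadcasts

$$y^{(i+1)}=\Psi^{-1}\Big(L^{(\mathcal P)}+\sum_nu_n\big(y^{(t_n(i))}\big)\Big).\tag{12}$$

`(S.3)`: $i\leftarrow i+1$; go to `(S.1)`.

---

By construction, $t_n(i)$ is nondecreasing and $0\le t_n(i)\le i$. Our only assumption on the schedule is that $t_n(i)\to\infty$ for every $n$, so delays may be unbounded. The strategy profile at iteration $i$ is $x^{(i)}\triangleq\big(\hat x_n(y^{(t_n(i))})\big)_{n=1}^N$.

We measure time in *rounds*, which end at the iterations

$$i_0\triangleq0,\qquad i_{k+1}\triangleq1+\min\{i:\ t_n(i)\ge i_k\ \text{for all }n\}.\tag{13}$$

If $i-t_n(i)\le B$ for all $n$ and $i$, then $i_k\le k(B+1)$. The next theorem is our main result.

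*Theorem 2:* Suppose that (2) holds, and consider any schedule with $t_n(i)\to\infty$ for all $n$.

(a) If every user has the substitutes property, then, for any $N$, the signals $y^{(i)}$ are nondecreasing and converge to $\underline L$.

(b) If $NR\kappa^2\zeta^2<4$, then, with or without the substitutes property, there is a unique equilibrium load $L^\star$. For any $y^{(0)}\in\mathcal Y$ and all $i\ge i_k$,

$$\|y^{(i)}-L^\star\|_c\le R\,\eta^k\,\|y^{(0)}-L^\star\|_c,\qquad\eta\triangleq1-\frac{1-NR\kappa^2\zeta^2/4}{M}<1.\tag{14}$$

In both cases, the users' loads and expenses converge to their values at the limiting equilibrium load, and every limit point of $\{x^{(i)}\}$ is a NE. If, in addition, each $\Omega_n$ is a polytope and each $w_n$ is a sum of convex functions of single coordinates, as for standard users, then $\{x^{(i)}\}$ itself converges to a NE.

*Proof:* See Appendix I-D.

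*Remark 2.1 (on Theorem 2(a)):* By Lemma 1, Algorithm 1 converges to a NE of the game of [1] under (2) alone. For example, let $C_h(x)=p_h+K_hx^r$ with $K_h>0$, $r>1$, and $L^{(\min)}>0$. Then (1) requires $L^{(\min)}\ge N(r-1)\zeta$, whereas (2) requires only $L^{(\min)}\ge(r-1)\zeta^{(\min)}$.

*Remark 2.2 (on Theorem 2(b)):* The analysis in [1] also applies to general compact convex strategy sets, and part (b) covers these instances. Indeed, a strictly increasing convex price satisfying (1) has $C_h'>0$, by Grönwall's inequality. Condition (1) implies (2), and with the box (7) it gives $R\le\exp(N\kappa\zeta)\le\mathrm e$. Hence $NR\kappa^2\zeta^2\le\mathrm e/N<4$. Part (b) does not enlarge the monotone region known from [2]. Its purpose is to show that one totally asynchronous scheme serves both cases.

*Remark 2.3 (on Algorithm 1):* As in the PDA, users disclose only their loads. There is no inner loop and no common update after initialization. Step (12) consists of $H$ scalar monotone equations. An intermediate report is an optimal response to the tariff in (9), rather than a best response in the game.

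### D. Convergence Speed

Under Theorem 2(a), the map $T$ need not be a contraction in any metric. Nevertheless, explicit rates hold.

A profile is an *$\varepsilon$-NE* if no user can save more than $\varepsilon$ by deviating. With the box $\mathcal Y$ held fixed, a shift $\xi\in\mathbb R$ is *admissible* if all feasible aggregate loads remain in $\mathcal Y$ when the passive load is $L^{(\mathcal P)}+\xi\mathbf 1$. We denote the least equilibrium load of the shifted game by $\underline L_\xi$.

*Theorem 3:* Suppose that (2) holds and that every user has the substitutes property. Then the following hold for every schedule with $t_n(i)\to\infty$ for all $n$.

(a) For every $K\ge1$, some profile $x^{(i)}$ with $i<i_K$ is an $\varepsilon_K$-NE, where

$$\varepsilon_K=\frac{\max_hc_h}{2}\Big(\frac{\beta RMD}{K}\Big)^2.\tag{15}$$

(b) For every $\lambda>0$, there is a set $\mathcal E_\lambda\subset\mathbb R$ of Lebesgue measure at most $2D/\lambda$, independent of the schedule, with the following property. For every admissible $\xi\notin\mathcal E_\lambda$, Algorithm 1 applied to the shifted game satisfies

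$$\|y^{(i)}-\underline L_\xi\|_1\le D\,2^{-\lfloor k/(H+2M\lambda)\rfloor},\qquad i\ge i_k.\tag{16}$$

In particular, convergence is linear in the number of rounds for almost every admissible $\xi$.

*Proof:* See Appendix I-E.

*Remark 3.1:* Let $\xi$ be uniformly distributed on an admissible interval of length $\sigma$. With probability at least $1-p$, the signal is within $\varepsilon<D$ of $\underline L_\xi$ as soon as the number of rounds reaches $\big(H+4MD/(p\sigma)\big)\lceil\log_2(D/\varepsilon)\rceil$. The proof exploits the monotone dependence of the solution on a parameter, in the spirit of Struwe's monotonicity trick [18].

## IV. Evaluation of the Convergence Conditions

We now ask whether (2) can be relaxed, and whether the PDA could be used in place of Algorithm 1.

Given a centroid $\bar x$, let $S_\tau(\bar x)$ be the NE of the game with expenses $f_n(x)+\frac\tau2\|x_n-\bar x_n\|^2$. When its inner games are solved exactly, the PDA of [1] iterates

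$$\bar x\leftarrow(1-\rho)\bar x+\rho S_\tau(\bar x).\tag{17}$$

*Theorem 4:* The following hold already for $H=2$ and standard users.

(a) Let $C_1=C_2$ be any price function as in Section II-C with $1<\kappa\zeta^{(\min)}\le2$. For every sufficiently large $N$, there is a game with these prices that has no least equilibrium load.

(b) For arbitrarily large $N$, there is a game satisfying (2) and $\sqrt N\kappa\zeta\le60$ that has at least three equilibrium loads, and in which some user's expense differs among the equilibria.

(c) For arbitrarily large $N$, there is a game satisfying (2) and $\sqrt N\kappa\zeta\le60$ that has a unique NE and the following property. For every $\tau>N$ and every constant $\rho\in(0,1)$, iteration (17) fails to converge from almost every initial centroid. The range $\tau>N$ includes all values allowed by [1, Th. 2(b)]. For given $\tau$ and $\rho$, the user data can be chosen so that it also fails from the zero centroid prescribed in [1].

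*Proof:* See Appendix II.

*Remark 4.1:* Part (a) shows that the constant in (2) is optimal for Theorem 1, and hence for the conclusion of Theorem 2(a). Part (b) shows that [1, Prop. 1.1], which asserts equal expenses at all equilibria, does not hold under the assumptions of [1, Th. 1] alone. Its conclusion does hold under Theorem 2(b).

*Remark 4.2:* The estimate of [2] gives monotonicity when $\sqrt N\kappa\zeta\le2$ (see (27) below), and the PDA then converges for large $\tau$ by the argument of [1]. Together with part (c), this shows that $\sqrt N$ is the exact order of the factor needed in (1) for the PDA. Multiple and unstable equilibria were constructed in [3] for other strategy sets. The games above use only the devices (4).

## V. Conclusions

For the generation and storage game of [1], the condition $C_h'\ge\zeta^{(\min)}C_h''$ suffices for totally asynchronous convergence to an equilibrium with the least load, whatever the number of users and their leakage rates. The result rests on the substitutes property and includes games with several equilibrium loads, as well as games in which proximal decomposition fails.

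We have not proved a linear rate for every passive load. We also leave open the computation of equilibria when $1<\kappa\zeta^{(\min)}\le2$, and the case of devices without the substitutes property outside the monotone region.

## Appendix I: Noncooperative Demand-Side Management

### A. Proof of Lemma 1

Let $I_j$ be the interval of $z_j$ and $w^j$ its cost. Put $\phi_j(t)\triangleq\min_{z\in I_j}\{tz+w^j(z)\}$, which is a finite concave function. Let $\mu^j=\mu_h$ if $z_j$ is the load $l_n(h)$, and $\mu^j=0$ otherwise.

The Lagrangian is continuous and convex on the compact box $\prod_jI_j$, and affine in the multiplier $\pi$. The minimax theorem therefore gives

$$V_n(\mu)=\sup_\pi\Theta(\mu,\pi),\qquad\Theta(\mu,\pi)\triangleq\pi^{\mathrm T}b+\sum_j\phi_j\big(\mu^j-(A^{\mathrm T}\pi)_j\big).$$

By (a) and (b), the argument of each $\phi_j$ is a linear form in $(\mu,\pi)$ with at most one positive and at most one negative coefficient. A concave function of such a form is supermodular, so $\Theta$ is supermodular. Hence, for all $\pi$ and $\tilde\pi$,

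$$\Theta(\mu,\pi)+\Theta(\tilde\mu,\tilde\pi)\le\Theta(\mu\wedge\tilde\mu,\pi\wedge\tilde\pi)+\Theta(\mu\vee\tilde\mu,\pi\vee\tilde\pi)\le V_n(\mu\wedge\tilde\mu)+V_n(\mu\vee\tilde\mu).$$

Taking suprema over $\pi$ and $\tilde\pi$ shows that $V_n$ is supermodular.

In the equations of (4), the columns of $l_n(h)$ and $\gamma_n$ have a single entry $+1$. Those of $g_n(h)$ and $s_n(h)$ have entries $+1$ and $-1$. That of $q_n(h)$ has an entry $-1$ and, if $h<H$, an entry $\alpha_n$. All variables lie in compact intervals, because the constraints imply $s_n(h)\ge-\bar q_n$. Thus, standard users satisfy the hypotheses. $\square$

### B. Proof of Lemma 2

Define the vector of marginal prices $\mu(y,l)$ by $\mu_h(y,l)\triangleq C_h(y_h)+C_h'(y_h)l(h)$.

We use the following first-order criterion. If $\varphi$ is convex and differentiable and $w$ is convex, a point $x$ minimizes $\varphi+w$ over a convex set if and only if it minimizes $\nabla\varphi(x)^{\mathrm T}(\cdot)+w$ over that set. Consequently,

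$$x_n\in\hat X_n(y)\iff x_n\text{ attains the minimum in (5) for }\mu=\mu(y,l_n).\tag{18}$$

With the other users fixed, the $h$th term of (6) has derivative $\mu_h(L,l_n)$ in $l_n(h)$. By (2) and (3), its second derivative at any feasible profile satisfies

$$2C_h'(L(h))+C_h''(L(h))l_n(h)\ge C_h'(L(h))\ge c_h.\tag{19}$$

The criterion thus applies to (6) as well. Comparing with (18), we see that $x$ is a NE if and only if $x_n\in\hat X_n(L)$ for all $n$, where $L$ is the aggregate load of $x$. Hence the equilibrium loads are the solutions of

$$y=\hat L(y)\triangleq L^{(\mathcal P)}+\sum_n\hat l_n(y),$$

and the equilibria with load $y$ form the set $\prod_n\hat X_n(y)$.

Next, $T(y)=\Psi^{-1}\big(\Psi(y)+\hat L(y)-y\big)$, so $\hat L(y)=y$ implies $T(y)=y$. Conversely, note that $\hat L(y)\in\mathcal Y$. If $\hat L_h(y)>y_h$, then $y_h<b_h$, and therefore $T_h(y)>y_h$. Likewise, $\hat L_h(y)<y_h$ implies $T_h(y)<y_h$.

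Finally, $\hat X_n$ has a closed graph, because the objective in (9) is jointly continuous. As $\Omega_n$ is compact and $\hat l_n$ is single-valued, $\hat l_n$ and $T$ are continuous. $\square$

### C. Proof of Theorem 1

We begin with an identity that is also used in the next two proofs. Take $y,\tilde y\in\mathcal Y$ and loads $l,\tilde l$ satisfying (3). Put $v\triangleq\psi(\tilde y)-\psi(y)$ and $d\triangleq\tilde l-l$.

Since $0\le C_h''\le\kappa C_h'$, there is $\kappa_h\in[0,\kappa]$ such that $C_h'(\tilde y_h)-C_h'(y_h)=\kappa_h\big(C_h(\tilde y_h)-C_h(y_h)\big)$. Therefore,

$$\mu_h(\tilde y,\tilde l)-\mu_h(y,l)=c_h(\theta_hv_h+r_hd_h),\tag{20}$$

where $r_h\triangleq C_h'(\tilde y_h)/c_h\ge1$ and, by (2),

$$\theta_h\triangleq1+\kappa_hl(h)\in\big[1-\kappa\zeta^{(\min)},\,1+\kappa\zeta^{(\max)}\big]\subseteq[0,\beta].$$

Now let $y\le\tilde y$, so that $v\ge0$, and take $l=\hat l_n(y)$ and $\tilde l=\hat l_n(\tilde y)$. Write $\mu=\mu(y,l)$, $\tilde\mu=\mu(\tilde y,\tilde l)$, and $\nu=(\mu-\tilde\mu)\vee0$. Supermodularity and (18) give

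$$V_n(\mu)+V_n(\tilde\mu)\le V_n(\mu-\nu)+V_n(\tilde\mu+\nu)\le V_n(\mu)-\nu^{\mathrm T}l+V_n(\tilde\mu)+\nu^{\mathrm T}\tilde l.$$

Thus $\nu^{\mathrm T}d\ge0$. On the other hand, if $\nu_h>0$, then (20) and $\theta_hv_h\ge0$ force $d_h<0$. It follows that $\nu=0$, that is, $\tilde\mu\ge\mu$.

Using (20) again, we get $d_h\ge-\theta_hv_h/r_h\ge-\beta v_h$. Hence

$$u_n(\tilde y)-u_n(y)=d+\beta v\ge0.$$

So each $u_n$ is isotone, and so is $T$. By Tarski's theorem [15], the fixed points of an isotone self-map of a complete lattice form a nonempty complete lattice. Lemma 2 completes the proof. $\square$

We record a consequence. The sequence $T^k(a)$ is nondecreasing, and by continuity it converges to a fixed point. By induction, it stays below every $z\in\mathcal Y$ with $T(z)\le z$. Therefore,

$$T^k(a)\uparrow\underline L,\qquad\text{and}\qquad T(z)\le z\ \Longrightarrow\ \underline L\le z.\tag{21}$$

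### D. Proof of Theorem 2

*Proof of Theorem 2(a):* By Theorem 1, the right-hand side of (12) is isotone in each of the $N$ signals that it uses. It equals $\underline L$ when all of them equal $\underline L$. Since $y^{(0)}=a$, induction gives $y^{(i)}\le\underline L$.

Clearly, $y^{(1)}\ge y^{(0)}$. If $y^{(0)}\le\dots\le y^{(i)}$, then $y^{(t_n(i))}\ge y^{(t_n(i-1))}$ for all $n$, and so $y^{(i+1)}\ge y^{(i)}$. The signals are thus nondecreasing.

By (13), the signal $y^{(i_{k+1})}$ is computed from signals of index at least $i_k$, which gives $y^{(i_{k+1})}\ge T(y^{(i_k)})$. Consequently,

$$T^k(a)\le y^{(i)}\le\underline L,\qquad i\ge i_k,\tag{22}$$

and (21) yields convergence.

*Proof of Theorem 2(b):* Take any $y,\tilde y\in\mathcal Y$ and use the notation of Appendix I-C, with $l=\hat l_n(y)$ and $\tilde l=\hat l_n(\tilde y)$. Adding the two optimality inequalities given by (18), we obtain $(\tilde\mu-\mu)^{\mathrm T}d\le0$. By (20),

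$$\sum_hc_h\theta_hv_hd_h+\|d\|_c^2\le0.$$

Put $\omega\triangleq\kappa\zeta/2$ and $\bar\theta\triangleq1+\kappa(\zeta^{(\max)}-\zeta^{(\min)})/2$. Then $|\theta_h-\bar\theta|\le\omega$ and $\frac12\le\bar\theta\le\beta$. Hence

$$\bar\theta\langle v,d\rangle_c\le\omega\|v\|_c\|d\|_c-\|d\|_c^2\le\tfrac12\big(\omega^2\|v\|_c^2-\|d\|_c^2\big).$$

It follows that

$$\|d+\beta v\|_c^2\le\Big(\beta^2+\frac{\beta\omega^2}{\bar\theta}\Big)\|v\|_c^2+\Big(1-\frac\beta{\bar\theta}\Big)\|d\|_c^2\le(\beta+\omega^2)^2\|v\|_c^2.$$

Define the metric $\operatorname{dist}(y,\tilde y)\triangleq\|\psi(y)-\psi(\tilde y)\|_c$, which lies between $\|y-\tilde y\|_c$ and $R\|y-\tilde y\|_c$. We have shown that

$$\|u_n(y)-u_n(\tilde y)\|_c\le(\beta+\omega^2)\operatorname{dist}(y,\tilde y).$$

Moreover, $\psi_h\circ\Psi_h^{-1}$ is Lipschitz with constant $R/M$, because $\psi_h'/(1+N\beta\psi_h')\le R/M$. Since $NR(\beta+\omega^2)/M=\eta$, the map $T$ is an $\eta$-contraction in this metric. It has a unique fixed point $L^\star$, and the same estimates give

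$$\operatorname{dist}(y^{(i+1)},L^\star)\le\eta\max_n\operatorname{dist}(y^{(t_n(i))},L^\star).$$

No iterate is therefore farther from $L^\star$ than $y^{(0)}$. Induction on $k$, using (13), gives $\operatorname{dist}(y^{(i)},L^\star)\le\eta^k\operatorname{dist}(y^{(0)},L^\star)$ for $i\ge i_k$. This implies (14).

*Convergence of the strategies:* In both cases, the signals $y^{(t_n(i))}$ tend to an equilibrium load $y$. Since the graphs of the $\hat X_n$ are closed, every limit point of $\{x^{(i)}\}$ lies in $\prod_n\hat X_n(y)$ and is a NE. Loads and expenses are continuous and constant on this set, so they converge.

Suppose now that $\Omega_n$ is a polytope and that $w_n(x)=\sum_jw^j(x_j)$ with convex $w^j$. Let $y^k\to y$ and $x^k\triangleq\hat x_n(y^k)\to\bar x$, and put $x^\star\triangleq\hat x_n(y)$. It suffices to show that $\bar x=x^\star$.

Set $p\triangleq(x^\star-\bar x)/2$. The points $\bar x$, $\bar x+p$, and $x^\star$ lie in $\hat X_n(y)$. Hence $\Delta_np=0$, and $w_n$ takes the same value at all three.

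For large $k$, we have $x^k+p\in\Omega_n$. Indeed, a defining inequality of $\Omega_n$ whose left-hand side does not increase along $p$ holds at $x^k+p$. One whose left-hand side increases along $p$ is strict at $\bar x+p$, because it holds at $\bar x+2p$.

For large $k$, we also have $(\bar x_j+p_j-x_j^k)p_j\ge0$ for all $j$. Convexity then gives

$$w^j(x_j^k+p_j)-w^j(x_j^k)\le w^j(\bar x_j+2p_j)-w^j(\bar x_j+p_j).$$

Summing over $j$ yields $w_n(x^k+p)\le w_n(x^k)$. Thus $x^k+p\in\hat X_n(y^k)$, and so $\|x^k\|\le\|x^k+p\|$. In the limit, $\|\bar x\|\le\|(\bar x+x^\star)/2\|$. Since $\|x^\star\|\le\|\bar x\|$, strict convexity of the squared norm forces $\bar x=x^\star$. $\square$

### E. Proof of Theorem 3

*Proof of Theorem 3(a):* The signals are nondecreasing in $\mathcal Y$. Hence there is $k<K$ such that $\delta\triangleq y^{(i_{k+1})}-y^{(i_k)}$ satisfies $\|\delta\|_1\le D/K$. Let $i=i_{k+1}-1$, write $y^n\triangleq y^{(t_n(i))}$, and let $L$ be the aggregate load of $x^{(i)}$. Then $0\le y^{(i+1)}-y^n\le\delta$ for all $n$.

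By isotonicity, the argument of $\Psi^{-1}$ in (12) is at least $\hat L(a)+N\beta\psi(a)\ge\Psi(a)$. Likewise, it is at most $\Psi(b)$. It therefore equals $\Psi(y^{(i+1)})$, which gives

$$0\le L-y^n=y^{(i+1)}-y^n+\beta\sum_{m=1}^N\big(\psi(y^{(i+1)})-\psi(y^m)\big)\le M\delta.$$

By (20), it follows that $|\mu_h(L,l_n)-\mu_h(y^n,l_n)|\le c_h\beta RM\delta_h$.

Consider a deviation of user $n$ from $x_n^{(i)}$ to $x_n'$, with load change $d$. By (19), the change in expense is at least

$$\mu(L,l_n)^{\mathrm T}d+\tfrac12\|d\|_c^2+w_n(x_n')-w_n(x_n^{(i)}).$$

By (18), we have $\mu(y^n,l_n)^{\mathrm T}d+w_n(x_n')-w_n(x_n^{(i)})\ge0$. The saving is therefore at most

$$\sum_hc_h\Big(\beta RM\delta_h|d_h|-\tfrac12d_h^2\Big)\le\tfrac12(\beta RM)^2\sum_hc_h\delta_h^2\le\varepsilon_K.$$

*Proof of Theorem 3(b):* Assume $D>0$, since otherwise there is nothing to prove. For any real $\xi$, let $T_\xi$ be the map (11) with passive load $L^{(\mathcal P)}+\xi\mathbf 1$. The maps $u_n$ do not depend on $\xi$. Thus $T_\xi$ is a continuous isotone self-map of $\mathcal Y$, and it is nondecreasing in $\xi$.

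Its least fixed point $Y(\xi)$ satisfies (21), is consequently nondecreasing in $\xi$, and equals $\underline L_\xi$ for admissible $\xi$. The function $\Sigma(\xi)\triangleq\sum_hY_h(\xi)$ is nondecreasing, with total increase at most $D$.

*Step 1 (exceptional set):* We use the covering argument of the Hardy–Littlewood maximal inequality. Let $\mathcal E_\lambda$ be the union of all open intervals $(\xi_1,\xi_2)$ with $\Sigma(\xi_2)-\Sigma(\xi_1)>\lambda(\xi_2-\xi_1)$.

A compact subset of $\mathcal E_\lambda$ has a minimal finite cover by such intervals, and this cover splits into two families of pairwise disjoint intervals. Each family has total length at most $D/\lambda$. Hence $\mathcal E_\lambda$ has measure at most $2D/\lambda$.

Fix $\xi\notin\mathcal E_\lambda$. Considering the intervals $(\xi-s,\xi_2)$ with $\xi_2\downarrow\xi$, we get

$$\|Y(\xi)-Y(\xi-s)\|_1\le\lambda s\qquad\text{for all }s>0.\tag{23}$$

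*Step 2 (progress in one iteration):* Let $z^k\triangleq T_\xi^k(a)$. Fix $s>0$ and write $Y'\triangleq Y(\xi-s)$. We claim that, if $z^k\not\ge Y'$, then some $h$ satisfies

$$z_h^k<Y_h'\qquad\text{and}\qquad z_h^{k+1}\ge\min\{z_h^k+s/M,\ Y_h'\}.\tag{24}$$

Indeed, put $z\triangleq z^k\wedge Y'$. Since $Y'\not\le z$, property (21) provides an $h$ with $T_{\xi-s}(z)_h>z_h$. Also, $T_{\xi-s}(z)\le Y'$ by isotonicity. Hence $z_h<Y_h'$, and so $z_h=z_h^k$.

The inequality $T_{\xi-s}(z)_h>z_h$ implies that the corresponding argument of $\Psi_h^{-1}$ exceeds $\Psi_h(z_h)$. Passing from $\xi-s$ to $\xi$ raises this argument by $s$. As $\Psi_h'\le M$, we obtain

$$z_h^{k+1}\ge T_\xi(z)_h\ge\min\{z_h+s/M,\ b_h\},$$

which proves (24).

*Step 3 (halving the error):* The sequence $z^k$ is nondecreasing and bounded by $Y(\xi)$, and $Y'\le Y(\xi)$. By (24), starting from any index $k_0$, the sequence dominates $Y'$ after at most

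$$\sum_h\Big\lceil\frac Ms\max\{Y_h'-z_h^{k_0},0\}\Big\rceil\le H+\frac Ms\|Y(\xi)-z^{k_0}\|_1$$

further iterations.

Suppose that $\|Y(\xi)-z^{k_0}\|_1\le E$ with $E>0$, and choose $s=E/(2\lambda)$. After at most $H+2M\lambda$ further iterations, we have $z^k\ge Y(\xi-s)$. By (23), the error is then at most $E/2$. The initial error is at most $D$, so (22) yields (16).

Finally, $\bigcap_{\lambda\in\mathbb N}\mathcal E_\lambda$ has measure zero, which proves the last assertion. $\square$

## Appendix II: Evaluation of the Convergence Conditions

Throughout this appendix, $H=2$. Consider a storer with capacity $\bar q_n=2\delta_n$, with $\epsilon_n=0$ and $s_n^{(\max)}=1$, and with any $q_n(0)\in[0,2\delta_n]$. Put $z_n\triangleq q_n(1)-\delta_n$. For small $\delta_n$, the storage constraints in (4) reduce to

$$s_n=s_n^\circ+z_n(1,-\alpha_n),\qquad|z_n|\le\delta_n,$$

where $s_n^\circ\triangleq\big(\delta_n-\alpha_nq_n(0),\ q_n(0)-\alpha_n\delta_n\big)$.

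Given a base load $l_n^\circ$ strictly inside the link limits, we set $e_n=l_n^\circ-s_n^\circ$. Then $l_n=l_n^\circ+z_n(1,-\alpha_n)$. The capacities are always chosen last, and small enough for all bounds on the loads to hold.

### A. Proof of Theorem 4(a)

Write $C=C_1=C_2$. Choose an interior point $x_0$ of the load range and $\ell\in(0,\zeta^{(\min)})$ such that $C'(x_0)<\ell C''(x_0)$. Take $N$ storers with $\alpha_n=1$, $\delta_n=\delta$, and $l_n^\circ=(-\ell,-\ell)$, and let $L^{(\mathcal P)}=(x_0+N\ell)\mathbf 1$. Each $f_n$ is convex in $z_n$, because $\kappa\zeta^{(\min)}\le2$.

When all coordinates equal $z$, the derivative $\partial f_n/\partial z_n$ is

$$\varphi(z)=C(x_0+Nz)+(z-\ell)C'(x_0+Nz)-C(x_0-Nz)+(z+\ell)C'(x_0-Nz).$$

This function is odd, and

$$\varphi'(0)=2C'(x_0)+2N\big(C'(x_0)-\ell C''(x_0)\big),$$

which is negative for large $N$. For small $\delta$, we then have $\varphi(\delta)<0<\varphi(-\delta)$. Both symmetric profiles $z=\pm\delta$ are therefore equilibria, and their aggregate loads differ. Every feasible aggregate load has $L(1)+L(2)=2x_0$, so none lies below both. $\square$

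### B. Construction for Theorem 4(b) and (c)

Let $k$ be a large integer, and put

$$\varepsilon=1/k,\qquad\alpha=1-\varepsilon,\qquad m=44k^2,\qquad p=10\alpha/\varepsilon,\qquad x_0=2m.$$

On the load range $[x_0-2,x_0+2]$, define

$$C_1(x)=p+(x-x_0),\qquad C_2(x)=p+10(x-x_0)+\frac{10\varepsilon}{\alpha}(x-x_0)^2.$$

All links have limits $\zeta^{(\min)}=1$ and $\zeta^{(\max)}=2$. The users are as follows.

- There are $m$ storers of type $A$, with $\alpha_n=1$ and $l_n^\circ=(0,0)$.
- There are $m$ storers of type $B$, with $\alpha_n=\alpha$ and $l_n^\circ=(0,1)$.
- In part (c) only, there is one producer, indexed by $0$. It has $W_0(g)=pg$, $g_0^{(\max)}=3$, $e_0=(1+\Gamma,-1)$, and total production in $[\Gamma,\Gamma+2]$, where $\Gamma\in[0,1]$. Its link limit forces $g_0(2)=0$. Its load is thus $(z_0,-1)$, with $z_0\triangleq1+\Gamma-g_0(1)\in[-1,1]$.

In part (b), we set $z_0=0$. The passive load is chosen so that $L=(x_0,x_0)$ at $z=0$.

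We have $\kappa=2/(k-5)$ and $N\le88k^2+1$. Since $6\sqrt{88}<60$, both (2) and $\sqrt N\kappa\zeta\le60$ hold for large $k$.

Let $Z_A$ and $Z_B$ be the sums of the $z_n$ over the two types. Then $L=(x_0+P_1,\ x_0-P_2)$, where

$$P_1=z_0+Z_A+Z_B,\qquad P_2=Z_A+\alpha Z_B.$$

The map $F\triangleq(\partial f_n/\partial z_n)_n$ is polynomial and does not depend on $\delta_n$, $q_n(0)$, or $\Gamma$. Since $p=\alpha(p+10)$, we have $F(0)=0$, so $z=0$ is a NE. The Jacobian $J$ of $F$ at $0$ is given by

$$(Jz)_n=E_nz_n+P_1+\nu_nP_2\quad\text{for storers},\qquad(Jz)_0=F_0(z)=z_0+P_1,$$

where $E_n=1+10\alpha_n^2$, $\nu_A=10$, and $\nu_B=10(1+\varepsilon)$.

The arguments below all reduce to the matrix

$$G=\begin{pmatrix}E_A+m_A(\chi+\nu_A)&m_A(\chi+\alpha\nu_A)\\ m_B(\chi+\nu_B)&E_B+m_B(\chi+\alpha\nu_B)\end{pmatrix}$$

for suitable $\chi$, $m_A$, and $m_B$. Expanding gives

$$\det G=E_AE_B+m_AE_B(\chi+\nu_A)+m_BE_A(\chi+\alpha\nu_B)-10\chi\varepsilon^2m_Am_B.\tag{25}$$

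In particular, if $m_A=m_B=m$, $\chi$ is fixed, and $E_A,E_B\to E$ as $k\to\infty$, then

$$\frac{\det G}{m}\to2E(\chi+10)-440\chi.\tag{26}$$

### C. Proof of Theorem 4(b)

On vectors that are constant within each type, $J$ acts as $G$ with $\chi=1$ and $m_A=m_B=m$. The limit in (26) is $242-440<0$. For large $k$, the matrix $G$ thus has positive entries and negative determinant. We can therefore choose

$$\sigma\in\big(G_{11}/G_{12},\ G_{21}/G_{22}\big)\qquad\text{with}\qquad(m-1)\alpha\sigma\ne m.$$

Set $\delta_n=\delta$ for type $A$ and $\delta_n=\sigma\delta$ for type $B$. Let $z^+$ equal $\delta$ on type $A$ and $-\sigma\delta$ on type $B$. For small $\delta$,

$$F_A(z^+)=\delta(G_{11}-\sigma G_{12})+O(\delta^2)<0,\qquad F_B(z^+)=\delta(G_{21}-\sigma G_{22})+O(\delta^2)>0.$$

Type $A$ is at its upper bound and type $B$ at its lower bound, so $z^+$ is a NE. The signs are reversed at $-z^+$, which is a NE as well. The three equilibria $0$ and $\pm z^+$ have distinct aggregate loads, since $(1,-1)$ and $(1,-\alpha)$ are linearly independent.

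For a user of type $B$, the user's own change has no first-order effect on $f_n$, because $F(0)=0$. The changes of the other users give

$$f_n(z^+)-f_n(0)=-10\delta\big(m-(m-1)\alpha\sigma\big)+O(\delta^2),$$

which is nonzero for small $\delta$. $\square$

### D. Proof of Theorem 4(c)

Include the producer, fix a large $k$, and let $\delta_n=\delta$ for all storers.

*Step 1 (uniqueness for small $\delta$):* Suppose that nonzero equilibria $z^\delta$ exist along a sequence $\delta\to0$. For small $\delta$, the producer's best response is interior and equals $-(Z_A+Z_B)/2$. Hence $z^\delta\to0$. Each storer can deviate to $0$, so $z_n^\delta F_n(z^\delta)\le0$.

A limit point $z\ne0$ of $z^\delta/\|z^\delta\|$ therefore satisfies $z_0=-(Z_A+Z_B)/2$ and, for every storer,

$$z_n(E_nz_n+X_n)\le0,\qquad X_n\triangleq\tfrac12(Z_A+Z_B)+\nu_n(Z_A+\alpha Z_B).$$

Thus $E_nz_n$ lies between $0$ and $-X_n$. Summing over each type gives $E_AZ_A=-m_AX_A$ and $E_BZ_B=-m_BX_B$ for some $m_A,m_B\in[0,m]$. In other words, $G(Z_A,Z_B)^{\mathrm T}=0$ with $\chi=\frac12$.

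Since $m_Am_B\le m(m_A+m_B)/2$, the term subtracted in (25) is at most $110(m_A+m_B)$. The coefficients of $m_A$ and $m_B$ in the two middle terms tend to $115.5$ as $k\to\infty$. For large $k$, we thus have $\det G>0$ for all $m_A,m_B\in[0,m]$. Hence $Z_A=Z_B=0$, so all $X_n$ vanish and $z=0$, a contradiction.

We now fix $\delta$ so small that $0$ is the only NE.

*Step 2 (an unstable direction):* In the coordinates $z$, the squared Euclidean distance between strategy profiles is given by the diagonal matrix $Q$ with $Q_{00}=1$ and $Q_{nn}=1+\alpha_n^2$ for storers.

We look for a nonzero solution of $(J+\lambda Q)z=0$ that is constant within each type. The producer's equation gives $P_1=\chi(Z_A+Z_B)$, with $\chi=(1+\lambda)/(2+\lambda)$. The remaining equations have matrix $G$, with $m_A=m_B=m$ and with $E_n$ replaced by $E_n+\lambda(1+\alpha_n^2)$.

At $\lambda=1$, we apply (26) with $E=13$ and $\chi=\frac23$. The limit is $-16$, so the determinant is negative for large $k$. For fixed $k$, it tends to $+\infty$ as $\lambda\to\infty$. Hence there are $\lambda>1$ and $z\ne0$ with $Jz=-\lambda Qz$.

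*Step 3 (the proximal map):* Consider any feasible point and any direction $z$. Let $l_h\in\mathbb R^N$ collect the users' loads in slot $h$, and let $d_h\in\mathbb R^N$ collect their changes along $z$. The quadratic form of the Jacobian of $F$ equals

$$\sum_h\Big(C_h'\big(\|d_h\|^2+(\mathbf 1^{\mathrm T}d_h)^2\big)+C_h''\,(l_h^{\mathrm T}d_h)(\mathbf 1^{\mathrm T}d_h)\Big).\tag{27}$$

Each term is at least $(2C_h'-C_h''\|l_h\|)\,\|d_h\|\,|\mathbf 1^{\mathrm T}d_h|$, which is the estimate mentioned in Remark 4.2.

In the present game, $\|l_h\|\le2\sqrt N$, $C_h''\le\frac12$ for large $k$, and $\sum_h\|d_h\|^2=\|z\|_Q^2$. So (27) is at least $-N\|z\|_Q^2$. In particular, $\lambda\le N$.

Let $\tau>N$. The values allowed by [1, Th. 2(b)] exceed $2(N-1)\max_hC_h'(L^{(\max)})\ge20(N-1)$, so they are included. The regularized game is then strongly monotone and has a unique NE.

The component of the centroid orthogonal to the affine hull of the joint strategy set does not affect $S_\tau$. We may therefore describe the centroid by the coordinates $\bar z\in\mathbb R^N$ of its projection. These evolve by the map $\Phi\triangleq(1-\rho)I+\rho S$, where $S(\bar z)$ solves the variational inequality for $F+\tau Q(\cdot-\bar z)$ on the feasible box.

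Adding the variational inequalities for two centroids gives

$$\tau\langle\bar z-\bar z',\,S(\bar z)-S(\bar z')\rangle_Q\ge(\tau-N)\|S(\bar z)-S(\bar z')\|_Q^2.$$

Thus $S$ is Lipschitz and monotone in this inner product, and

$$\|\Phi(\bar z)-\Phi(\bar z')\|_Q\ge(1-\rho)\|\bar z-\bar z'\|_Q.\tag{28}$$

So $\Phi$ has a Lipschitz inverse on its image, and preimages of null sets under $\Phi$ are null.

*Step 4 (nonconvergence):* We follow the argument used for saddle points in [19]. Near $0$, the point $S(\bar z)$ is interior and solves $F(S)+\tau Q(S-\bar z)=0$. By the implicit function theorem, $\Phi$ is smooth near $0$, with

$$\Phi'(0)=(1-\rho)I+\rho\tau(J+\tau Q)^{-1}Q.$$

This matrix is invertible by (28). By Step 2, it has the eigenvalue $1-\rho+\rho\tau/(\tau-\lambda)>1$.

We now use the center-stable manifold theorem [20, Th. III.7] in the following form. Suppose that the derivative of a smooth local diffeomorphism at a fixed point has an eigenvalue of modulus greater than one. Then the points whose forward orbits remain in a sufficiently small neighborhood of the fixed point lie in a $C^1$ submanifold $\mathcal W$ of positive codimension.

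A convergent orbit of $\Phi$ tends to a fixed point of $S$. Such a point is a NE, and hence equals $0$ by Step 1. The orbit therefore starts in $\bigcup_{j\ge0}\Phi^{-j}(\mathcal W)$, which is a null set by Step 3.

Finally, the zero centroid has coordinates $\bar z_0=1+\Gamma$ and $\bar z_n=2\alpha_nq_n(0)/(1+\alpha_n^2)-\delta$ for storers. As $\Gamma$ and the $q_n(0)$ vary, these points fill a box of positive measure, while $\Phi$ does not change. For almost every such choice, the orbit of the zero centroid does not converge. $\square$
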